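# Variable Selection for Optimal Treatment Decision with Exponentially Many Covariates: The Exact Threshold for Exchangeable Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized A-learning can find the variables that interact with treatment, and estimate their coefficients as if those variables were known, without a correct model for the baseline mean. Lu, Zhang and Zeng proved this oracle property in fixed dimension, and later work allows $\log p=O(n^a)$ with $a<1$. We ask how far the dimension can be raised.

We consider a randomized trial with a fixed data distribution, a linear contrast with finitely many nonzero coefficients, and $p$ markers listed in an unknown order. The baseline may depend on all markers. Under fourth-moment, overlap and nondegeneracy conditions, one procedure has the oracle property whenever $\limsup n^{-1}\log p$ is below a positive constant that depends on the distribution. For exchangeable markers carrying finite mutual information about the outcome, we identify the best constant, $\kappa^*$. Below $\kappa^*$ the procedure succeeds without knowing the baseline, the error law, the marker law or the sparsity. Above $\kappa^*$ every selector has worst-case success probability tending to zero, even if it knows everything except the order. The same constant is sufficient for dependent markers with a trivial tail. The procedure uses exhaustive search.

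**Keywords:** A-learning; Mutual information; Optimal treatment strategy; Oracle property; Variable selection

## 1 Introduction

The treatment that is best on average need not be best for a given patient. A treatment strategy therefore uses the patient's characteristics to choose among the available options. When these characteristics include genomic markers, the candidates can vastly outnumber the patients, and only a few may bear on the choice. It is then important to know how many candidates a trial of a given size can search.

Let $Y$ be the outcome, with larger values preferred, and let $A\in\{0,1\}$ be the treatment. The optimal rule treats a patient when the contrast, the difference between the two conditional mean outcomes, is positive. A-learning [1, 2] models this contrast and leaves the baseline mean unspecified. The variables in the contrast are called prescriptive [3].

Early methods for finding them used ranking [3] or an $\ell_1$ penalty [4]. Lu, Zhang and Zeng [5] combined a quadratic A-learning loss with the adaptive LASSO [6]. Their main result, Theorem 2 of [5], gives selection consistency and asymptotic normality for a fixed distribution and a fixed number of covariates. Shi, Song and Lu [7] reached $\log p=O(n^a)$, $a<1$, under tail and irrepresentability-type conditions. They also allow growing sparsity and an estimated propensity score. Further developments include several decision stages [8, 9] and control of false discoveries [10]. These results do not determine the largest dimension at which the oracle property is attainable.

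Exact answers of that kind are known for ordinary support recovery. When the response depends on finitely many independent inputs, the critical value of $n^{-1}\log p$ is a minimum of mutual informations per variable. This goes back to Malyutov's theory of screening experiments [11]; see also [12, 13, 14]. Conditionally independent inputs are considered in [13]. For discrete models with a known number of active inputs, empirical information can replace knowledge of the response law [11, 15].

Our problem contains nuisance variables as well, since a baseline variable can either be located or be left in the noise. The analogous choice for finitely many interfering transmitters over a known channel is analysed in [16, 17]. The max–min form of our threshold comes from that literature.

In this article we keep the fixed distribution and the conditional mean model of [5], and let the number of markers grow exponentially.

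1. Under moment, overlap and nondegeneracy conditions, one procedure has the oracle property up to a positive exponential rate. No moment or independence assumption is placed on markers outside the contrast.
2. If, in addition, the markers are exchangeable or have a trivial tail, the procedure works at every rate below an explicit constant $\kappa^*$.
3. For exchangeable markers with finite information, no method works at any rate above $\kappa^*$. This holds for each such distribution separately.

Relative to [11–17], the new step is to attain the threshold when all the distributions are unknown and nonparametric, the sparsity is unknown, and infinitely many nuisance variables may affect the response. We also prove a strong converse in that setting.

Section 2 gives the method and the theorems. Section 3 evaluates the threshold in examples, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

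## 2 Method

### 2.1 New Estimation Framework

Each patient has clinical covariates $U\in\mathbb R^q$ and markers $X=(X_1,X_2,\ldots)$, with $X_j\in\mathbb R^d$. Both $q\ge0$ and $d\ge1$ are fixed. Taking $d>1$ allows a marker to be a block of dependent measurements. The law $P$ of $(Y,A,U,X)$ does not change with $n$.

Treatment is randomized with a known probability $P(A=1\mid U,X)=\pi(U)$. Put $W=A-\pi(U)$ and $O=(Y,A)$. The model is

$$
E(Y\mid U,X,A)=h_0(U,X)+Af,\qquad f=\alpha_0+\alpha^TU+\sum_{j\in S}\beta_j^TX_j. \tag{2.1}
$$

Here $S$ is a finite set of unknown size $s$, and $\beta_j\ne0$ for $j\in S$. The baseline $h_0$ is unspecified. The error distribution may depend on the treatment and on every covariate.

For $n$ independent patients we observe $Y$, $A$, $U$ and the first $p=p_n\ge\max S$ markers. The $p$ marker columns are presented in an unknown order, the same for all patients. Without this provision a method could exploit the fixed law by discarding all but the first few columns. For methods that treat the columns symmetrically, the order makes no difference.

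As in [18], we screen on one subsample and remove false candidates on another. The second subsample has $n_2=\lceil\sqrt n\rceil$ patients and the first has $n_1=n-n_2$. Let $R=\lfloor(\log n)^{1/3}\rfloor$.

**Rare tables.** Draw $\zeta$ once from the uniform law on $(0,1)$. The points $\zeta+i2^{-m}$, $|i|\le m2^m$, cut the line into at most $8^m$ intervals. Let $[z]_m$ denote the interval containing $z$. Vectors are rounded coordinatewise, except that $A$ is left unchanged.

Enumerate the boxes in $\mathbb R^d$ with rational corners. Let $\hat F_r$ be the fraction of a patient's $p$ markers that lie in the $r$th box. These fractions capture latent factors shared by exchangeable markers.

Let $t=(t_1,\ldots,t_k)$ be a tuple of distinct markers, and call $t_1$ its *head*. At the setting $(k,m,m',r)$, the *table* of $t$ is the contingency table, in the first subsample, of

$$
\big([O]_m,[X_{t_1}]_m,\ldots,[X_{t_k}]_m,[U]_{m'},[\hat F_1]_{m'},\ldots,[\hat F_r]_{m'}\big). \tag{2.2}
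$$

A table is *rare* if the tuples producing it, at that setting, have at most $n$ different heads. We use all settings with $1\le k,m,m'\le R$ and $0\le r\le R$.

There are only subexponentially many possible tables. Rare tables therefore have subexponentially many heads in total, whatever the distribution, and no significance level has to be calibrated.

**Selection of markers.** Define the transformed outcome $Y^*=WY/[\pi(U)\{1-\pi(U)\}]$, whose conditional mean given the covariates is $f$; compare [20]. For $a=1,2$, let $\mathrm{RSS}_a(J)$ be the mean squared residual from regressing $Y^*$ on $(1,U,X_J)$ in subsample $a$.

The candidate set $\mathcal C$ contains the heads of all rare tables. For each $k\le\min(R,p)$, it also contains one set of $k$ markers that minimizes $\mathrm{RSS}_1$. We select

$$
\hat S\in\arg\min_{J\subset\mathcal C,\ |J|\le R}\left\{\mathrm{RSS}_2(J)+\frac{|J|}{\log n}\right\}. \tag{2.3}
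$$

**Estimation.** Finally we apply the estimator of [5] to all $n$ patients, with regressors $V=(1,U^T,X_{\hat S}^T)^T$. The working model is $\gamma^TB$, where $B$ consists of finitely many prespecified functions of $U$ and, optionally, the selected markers. Let $(\tilde\theta,\tilde\gamma)$ minimize

$$
L_n(\theta,\gamma)=\frac1n\sum_{i=1}^n\big(Y_i-\gamma^TB_i-W_i\theta^TV_i\big)^2, \tag{2.4}
$$

and let $\hat\theta$ minimize $L_n(\theta,\tilde\gamma)+\lambda_n\sum_k|\theta_k|/|\tilde\theta_k|$. Unselected markers receive coefficient zero. This step also selects among the intercept, the clinical covariates and the coordinates within a block.

### 2.2 Asymptotic properties

Let $\mathcal G_L=\sigma(U,X_{L+1},X_{L+2},\ldots)$, and let $\mathcal T=\bigcap_L\mathcal G_L$ be the tail $\sigma$-field. Write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, with natural logarithms. Define

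$$
\kappa_j=\sup_{\substack{T\ni j\\ T\text{ finite}}}\ \min_{D:\ j\in D\subset T}\frac{I(X_D;\,O,X_{T\setminus D}\mid\mathcal T)}{|D|},
\qquad
\kappa^*=\min_{j\in S}\kappa_j, \tag{2.5}
$$

with $\kappa^*=\infty$ if $S$ is empty. The set $T$ contains the markers that are sought together with $j$, and may include markers that affect only the baseline. The set $D$ contains those that irrelevant columns try to imitate.

The regularity conditions are stated in the Appendix. In brief:

- (A1) requires overlap, and fourth moments for $Y$ and the variables of the final fit.
- (A2) excludes exact collinearity among finitely many markers and the tail.
- (A3) requires the tail to be generated by $U$, possibly together with the limits of the $\hat F_r$.
- (A4) requires conditional independence of the markers, many markers with nearly the same law as any given one, and finite information about $O$.

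Let $\theta_0$ collect the coefficients of $f$. Let $\mathcal A$ and $\hat{\mathcal A}$ be the sets of nonzero coordinates of $\theta_0$ and $\hat\theta$. With $V$ and $B$ formed from the true set $S$, put

$$
Z=Y-Wf,\qquad \gamma^*=\{E(BB^T)\}^{-1}E(BZ),
$$

$$
G=E(W^2VV^T),\qquad \Omega=E\{W^2(Z-\gamma^{*T}B)^2VV^T\}.
$$

**Theorem 1.** *Assume model (2.1) and conditions (A1)–(A2). Let $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$. There is $\kappa_0>0$, depending only on $P$, such that if $\limsup n^{-1}\log p<\kappa_0$, then, uniformly over the order of the columns:*

*(i) (selection consistency) $P(\hat S=S,\ \hat{\mathcal A}=\mathcal A)\to1$;*

*(ii) (asymptotic normality)*

$$
\sqrt n(\hat\theta_{\mathcal A}-\theta_{0,\mathcal A})\to N\big(0,\ G_{\mathcal{AA}}^{-1}\Omega_{\mathcal{AA}}G_{\mathcal{AA}}^{-1}\big)\quad\text{in distribution.}
$$

*If (A3) also holds, (i) and (ii) hold whenever $\limsup n^{-1}\log p<\kappa^*$.*

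The covariance in (ii) is that of the fixed-dimensional estimator of [5] with the same working model. The search over exponentially many markers does not increase it.

**Theorem 2.** *Assume (A3)–(A4) and $S\ne\emptyset$, and suppose that $\liminf n^{-1}\log p>\kappa^*+c$ for some $c>0$. Consider any sequence of rules, possibly depending on $P$, that return a list of at most $e^{cn}$ columns. Then*

$$
\min_{\text{orders of the columns}}P(\text{the list contains every marker in }S)\to0.
$$

*In particular, for every selector, the worst-case probability of selecting exactly $S$ tends to zero.*

Call the markers *exchangeable* if the law of $(U,X)$ is unchanged by finite permutations of the markers. This says nothing about how they enter the outcome. By de Finetti's theorem, exchangeable markers are independent and identically distributed given $U$ and their limiting empirical law, and these two objects generate $\mathcal T$. Hence (A3) holds, and (A4) reduces to finiteness of the information. The two theorems then give the exact threshold.

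**Corollary.** *Assume (2.1) with $S\neq\emptyset$, (A1)–(A2), exchangeable markers and $I(X;O\mid\mathcal T)<\infty$. Then $0<\kappa^*<\infty$. If $n^{-1}\log p\to\kappa$, the oracle property is attainable uniformly over column orders when $\kappa<\kappa^*$, and selection consistency is not attainable uniformly when $\kappa>\kappa^*$.*

Positivity follows by comparing the first assertion of Theorem 1 with Theorem 2. Finiteness follows by taking $D=T$ in (2.5).

**Remark.** Given (A1), the information is finite if $Y$ takes finitely many values, or if its conditional density given $(A,U,X)$ is bounded by a constant. Condition (A3) also covers dependent sequences with a trivial tail, such as the Gaussian autoregressive covariates simulated in [5]. Condition (A4) covers some heterogeneous markers as well. For instance, its marker requirements hold almost surely for independent binomial genotypes whose allele frequencies are drawn independently from a distribution on $(0,1)$.

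### 2.3 Computation and Tuning

The algorithm has three steps.

- Step 1: Group the tuples by their tables (2.2), compute the best subsets, and form $\mathcal C$.
- Step 2: Solve (2.3) on the second subsample.
- Step 3: Fit (2.4) and the adaptive LASSO on the full sample.

One may take $\lambda_n=n^{-3/4}$. No tuning constant depends on $P$, $s$ or $\kappa^*$.

Steps 1 and 2 need at most $p^R$ times a polynomial in $n$ and $\log p$ operations. For a given $P$ and a given rate below the threshold, the proofs only need $R$ to exceed a constant, but that constant may be large. The procedure establishes what is statistically attainable and is not intended for routine use.

## 3 Examples

In this section the markers are independent standard normal variables, $U$ is absent, $\pi=1/2$, and $\varepsilon$ is an independent standard normal error. We let $n^{-1}\log p\to\kappa$. Markers that do not enter the outcome can be omitted from $T$ in (2.5).

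We compare $\kappa^*$ with the rate at which the loss (2.4) itself starts to prefer a false model. For a marker that does not enter the outcome, the vector $(W_iX_{il})_i$ is spherical Gaussian and independent of the treatments, outcomes and other markers. The largest squared cosine between a given vector and $e^{\kappa n+o(n)}$ such vectors tends to $1-e^{-2\kappa}$, by the usual spherical cap estimate; compare [21]. Adding the best irrelevant marker therefore multiplies the residual loss by at most $e^{-2\kappa}+o_P(1)$.

### 3.1 A linear baseline

Take Model I of [5], with independent covariates:

$$
Y=1+X_1-X_2+A(1+X_1-0.9X_9+0.8X_{10})+0.5\varepsilon.
$$

Let $c_a(D)$ be the sum of the squared coefficients of the markers in $D$ in arm $a$. Then

$$
I(X_D;O,X_{T\setminus D})=\frac14\sum_{a=0}^1\log\left\{1+\frac{c_a(D)}{0.25+c_a(T^c)}\right\}.
$$

For $T=\{1,2,9,10\}$, the smallest information per marker over nonempty $D\subset T$ is $\frac18\log6.8$, attained at $D=\{9,10\}$. No other $T$ does better for marker 10: use $D=\{9,10\}$ if $9\in T$, and $D=\{10\}$ otherwise. Thus

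$$
\kappa^*=\tfrac18\log 6.8\approx0.240,
$$

and the critical dimension is about $1.27^n$.

With a constant working model, the minimum of (2.4) on the true support tends to $3.8625$. Without marker 10 it tends to $4.0225$. The loss therefore prefers a false support of the same size once $\kappa>\frac12\log(4.0225/3.8625)\approx0.020$. This is less than one eleventh of $\kappa^*$.

### 3.2 A weak interaction

Let $Y=h(X_1)+\beta AX_1+\sigma(X_1)\varepsilon$ with $\beta\ne0$. Suppose that $h$ is bounded, that $\sigma$ is bounded away from zero and infinity, and that they are not both almost surely constant. Then

$$
\kappa^*=I(X_1;Y\mid A)\ge\tfrac12I(X_1;Y\mid A=0)>0,
$$

and this lower bound does not involve $\beta$.

Even with the true $E(Y\mid X)$ as working model, the A-learning loss prefers an irrelevant marker to $X_1$ once

$$
\kappa>\tfrac12\log\big[1+\beta^2/\{4E\sigma^2(X_1)\}\big].
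$$

The ratio of the two rates is unbounded as $\beta\to0$. A marker can be located through its effect on the baseline or the variance, after which a small interaction is enough to confirm it.

### 3.3 One prognostic marker

Let $Y=b(2A-1)X_1+cX_2+\varepsilon$ with $b\ne0$. The choices $T=\{1\}$ and $T=\{1,2\}$ give

$$
\kappa^*=\max\left[\tfrac12\log\Big(1+\frac{b^2}{1+c^2}\Big),\ \min\Big\{\tfrac12\log(1+b^2),\ \tfrac14\log(1+b^2+c^2)\Big\}\right].
$$

The prognostic marker costs nothing when $c=0$ or $c^2\ge b^2(1+b^2)$, and it lowers the threshold in between. The same pattern is familiar from interference channels [16, 17].

## 4 Discussion

The oracle property of [5] survives exponential growth in the number of covariates. For exchangeable markers with finite information, (2.5) is the exact limit. The baseline need not be modelled to reach this limit, although it helps to determine its value.

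Our results keep $P$ fixed, as [5] does. They do not cover the growing sparsity, shrinking coefficients or estimated propensity scores treated in [7]. We do not decide the boundary case $\kappa=\kappa^*$. For dependent markers outside (A4), such as autoregressive sequences, we prove sufficiency only. It also remains to find out how much of the range below $\kappa^*$ is accessible to fast algorithms.

## References

1. Murphy SA. Optimal dynamic treatment regimes. Journal of the Royal Statistical Society, Series B. 2003; 65:331–366.
2. Robins JM. Optimal structural nested models for optimal sequential decisions. Proceedings of the Second Seattle Symposium in Biostatistics. Springer; 2004.
3. Gunter L, Zhu J, Murphy SA. Variable selection for qualitative interactions. Statistical Methodology. 2011; 8:42–55.
4. Qian M, Murphy SA. Performance guarantees for individualized treatment rules. Annals of Statistics. 2011; 39:1180–1210.
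5. Lu W, Zhang HH, Zeng D. Variable selection for optimal treatment decision. Statistical Methods in Medical Research. 2013; 22:493–504.
6. Zou H. The adaptive lasso and its oracle properties. Journal of the American Statistical Association. 2006; 101:1418–1429.
7. Shi C, Song R, Lu W. Robust learning for optimal treatment decision with NP-dimensionality. Electronic Journal of Statistics. 2016; 10:2894–2921.
8. Shi C, Fan A, Song R, Lu W. High-dimensional A-learning for optimal dynamic treatment regimes. Annals of Statistics. 2018; 46:925–957.
9. Bian Z, Moodie EEM, Shortreed SM, Bhatnagar S. Variable selection in regression-based estimation of dynamic treatment regimes. arXiv:2101.07359.
10. Bargagli-Stoffi FJ, Melikechi O. Causal stability selection. 2026. arXiv:2605.09300.
11. Malyutov M. Search for sparse active inputs: a review. In: Information Theory, Combinatorics, and Search Theory. Springer; 2013.
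12. Jin Y, Kim YH, Rao BD. Limits on support recovery of sparse signals via multiple-access communication techniques. IEEE Transactions on Information Theory. 2011; 57.
13. Aksoylar C, Atia GK, Saligrama V. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. IEEE Transactions on Information Theory. 2017; 63.
14. Scarlett J, Cevher V. Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Transactions on Information Theory. 2017; 63.
15. Malyutov MB, Sadaka H. Jaynes principle in testing active variables of linear model. Random Operators and Stochastic Equations. 1998; 6.
16. Motahari AS, Khandani AK. To decode the interference or to consider it as noise. IEEE Transactions on Information Theory. 2011; 57.
17. Bandemer B, El Gamal A, Kim YH. Optimal achievable rates for interference networks with random codes. IEEE Transactions on Information Theory. 2015; 61.
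18. Wasserman L, Roeder K. High-dimensional variable selection. Annals of Statistics. 2009; 37:2178–2201.
19. Csiszár I, Körner J. Information Theory: Coding Theorems for Discrete Memoryless Systems. 2nd ed. Cambridge University Press; 2011.
20. Tian L, Alizadeh AA, Gentles AJ, Tibshirani R. A simple method for estimating interactions between a treatment and a large number of covariates. Journal of the American Statistical Association. 2014; 109:1517–1532.
21. Cai TT, Jiang T. Phase transition in limiting distributions of coherence of high-dimensional random matrices. Journal of Multivariate Analysis. 2012; 107:24–39.
22. Gray RM. Entropy and Information Theory. 2nd ed. Springer; 2011.
23. Mendelson S. Learning without concentration. Journal of the ACM. 2015; 62.
24. Verdú S, Han TS. A general formula for channel capacity. IEEE Transactions on Information Theory. 1994; 40:1147–1157.

## Appendix

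We write KL for Kullback–Leibler divergence. We use the following standard facts.

- Conditional mutual information converges to its value for the limiting $\sigma$-fields when its two arguments increase to those $\sigma$-fields; see [22].
- For any event $E$, $P(E)\log\{1/Q(E)\}\le \mathrm{KL}(P\|Q)+\log2$.
- For a class of sets of VC dimension $v$ and $N$ independent observations, the probability that some empirical frequency is off by more than $x$ is at most $8(N+1)^ve^{-Nx^2/32}$.

### Regularity Conditions

**(A1)** The function $\pi$ is bounded away from 0 and 1. With $V$ and $B$ formed from $S$, the variables $Y$, $V$ and $B$ have finite fourth moments. The matrices $E(BB^T)$ and $\mathrm{cov}(U)$ are nonsingular.

**(A2)** No linear combination of finitely many marker coordinates, with coefficients not all zero, is almost surely equal to a $\mathcal T$-measurable variable.

**(A3)** Up to null sets, $\mathcal T=\sigma(\Xi)$, where either $\Xi=U$ or $\Xi=(U,F_1,F_2,\ldots)$. In the second case, $F_r$ is the limit in probability of $\hat F_r$ as $p\to\infty$, and these limits are assumed to exist.

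**(A4)** Given $\Xi$, the markers are independent, with conditional laws $\mu_l=\mu_l(\cdot\mid\Xi)$, and $I(X;O\mid\Xi)<\infty$. For each $l$ and each $\delta>0$, the number of $l'\le p$ satisfying

$$
E\{\mathrm{KL}(\mu_l\|\mu_{l'})+\mathrm{KL}(\mu_{l'}\|\mu_l)\}\le\delta \tag{A.1}
$$

is $p^{1-o(1)}$ as $p\to\infty$.

### Proof of Theorem 1

We refer to markers by their true indices. None of the bounds depends on the order of the columns. Lemma 1 controls the least squares comparisons, and Lemma 2 controls the tables.

**Lemma 1.** *Under (2.1) and (A1)–(A2), there are constants $c_0,C_0>0$, depending only on $P$, with the following property. Let RSS be computed from $N\to\infty$ patients. Suppose that $H\to\infty$, $H\le c_0N$, $K\ge1$ and $K^4=o(N)$. For any nonrandom set $C\supset S$ with $|C|\le e^H$, with probability tending to one uniformly in $C$, every $J\subset C$ satisfies*

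$$
\mathrm{RSS}(J)-\mathrm{RSS}(S)\ge c_0\,1\{|J|\le s,\ J\ne S\}-C_0\left\{\frac{K^2(|J|+1)H}{N}+\frac1{K^2}\right\}. \tag{A.2}
$$

*Proof.* Put $e=Y^*-f$. Then $E(e\mid U,X)=0$ and $Ee^4<\infty$. Let $\Pi_J$ be the sample projection onto $(1,U,X_J)$, and let $\|\cdot\|_N$ be the root mean square. Set

$$
a_J=\|(I-\Pi_J)f\|_N,\qquad z_J=\|\Pi_{J\cup S}\,e\|_N.
$$

The vector $(I-\Pi_J)f$ lies in the range of $\Pi_{J\cup S}$, and $\mathrm{RSS}(S)\le\|e\|_N^2$. Hence

$$
\mathrm{RSS}(J)-\mathrm{RSS}(S)\ge a_J^2-2a_Jz_J-z_J^2\ge a_J^2/2-3z_J^2. \tag{A.3}
$$

*Lower bound for $a_J$.* We use a small-ball argument, as in [23]. We claim that there is $c_1>0$ such that

$$
P(|f-g|>c_1)>c_1 \tag{A.4}
$$

for all $J\ne S$ with $|J|\le s$, and all $g$ in the span of $(1,U,X_J)$.

Otherwise there are such $J_m$ and $g_m$ with $f-g_m\to0$ in probability. Along a subsequence, $J_m$ consists of a fixed set $J_0$ and of indices tending to infinity. Some $j\in S$ lies outside $J_0$. For large $m$ we can write

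$$
f-g_m=w_m^TX_{S\cup J_0}-g_m',
$$

where $\|w_m\|\ge\|\beta_j\|$, and $g_m'$ is $\mathcal G_{L_m}$-measurable with $L_m\to\infty$. Along a further subsequence, $w_m/\|w_m\|$ converges to a unit vector $w$, and $g_m'/\|w_m\|\to w^TX_{S\cup J_0}$ almost surely. The limit superior of $g_m'/\|w_m\|$ is $\mathcal T$-measurable. This contradicts (A2) and proves (A.4).

For each $J$ with $|J|\le s$, the events in (A.4) are unions of two half-spaces in $(f,U,X_J)$, so their VC dimension is bounded. There are at most $(s+1)e^{sH}$ such sets $J$. If $c_0$ is small enough, the VC inequality shows that, with probability tending to one, all these events have empirical frequency at least $c_1/2$. Then $a_J^2\ge c_1^3/2$ for all $J\ne S$ with $|J|\le s$.

*Upper bound for $z_J$.* Write $e=e'+e''$, where

$$
e'=e1\{|e|\le K\}-E(e1\{|e|\le K\}\mid U,X).
$$

We have $Ee''^2\le Ee^4/K^2$ and $Ee''^4\le16Ee^4$. Since $K^4=o(N)$, Chebyshev's inequality gives $\|e''\|_N^2\le(Ee^4+1)/K^2$ with probability tending to one.

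Condition on the covariates. The range of $\Pi_{J\cup S}$ has dimension $v\le1+q+d(|J|+s)$. A $1/2$-net of its unit sphere and Hoeffding's inequality give

$$
P(\|\Pi_{J\cup S}\,e'\|_2>2x)\le5^ve^{-x^2/(2K^2)}.
$$

Take $x^2=2K^2\{v\log5+2(|J|+1)H\}$. The sum of these probabilities over $J$ is at most $\sum_{k\ge0}e^{kH-2(k+1)H}$, which tends to zero. Thus, simultaneously in $J$, $z_J^2$ is at most a constant times the expression in braces in (A.2). Now apply (A.3), with $c_0\le c_1^3/4$. ∎

**Lemma 2.** *Under (A3), if $j\in S$ and $\limsup n^{-1}\log p<\kappa_j$, then $j$ is the head of a rare table with probability tending to one.*

*Proof.* If $p\le n$, every table is rare, so we may assume $p>n$. In the second case of (A3), almost every $\zeta$ has the property that no grid point is an atom of any $F_r$. By dominated convergence it suffices to argue for one fixed such $\zeta$.

Define $\Xi_{m'}=[U]_{m'}$ in the first case of (A3), and $\Xi_{m'}=[U,F_1,\ldots,F_{m'}]_{m'}$ in the second. These finite-valued variables generate increasing $\sigma$-fields with limit $\sigma(\Xi)$.

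*Choice of the setting.* Choose $\kappa$ with $\limsup n^{-1}\log p<\kappa<\kappa_j$. Then $p\le e^{\kappa n_1}$ for large $n$.

For a $k$-tuple $t$ and a set of positions $D\subset\{1,\ldots,k\}$, write $t_D$ for the corresponding subtuple. By (2.5) and continuity of information, there are a $k$-tuple $t^0$ with head $j$, an integer $m$ and $\epsilon\in(0,1/2)$ such that

$$
I\big([X_{t^0_D}]_m;\ [O,X_{t^0_{D^c}}]_m\ \big|\ \Xi\big)>\kappa|D|+8\epsilon\qquad\text{for all }D\ni1. \tag{A.5}
$$

Let $b$ be the size of the alphabet of $[O,X_{t^0}]_m$.

We next choose integers $0=L_0<L_1<\cdots<L_k$. Given $L_a$, put $N_a=[O,X_1,\ldots,X_{L_a}]_m$. By reverse martingale convergence and (A3), we can choose $L_{a+1}$ so that

$$
E\big\|P(N_a\in\cdot\mid\mathcal G_{L_{a+1}})-P(N_a\in\cdot\mid\Xi)\big\|_1\le\epsilon^2/(2b).
$$

Having fixed all the $L_a$, use martingale convergence to choose $m'$ so large that

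$$
E\big\|P(N_a\in\cdot\mid\mathcal G_{L_{a+1}})-P(N_a\in\cdot\mid\Xi_{m'})\big\|_1\le\epsilon^2/b,\qquad 0\le a<k, \tag{A.6}
$$

and that (A.5) remains true with $\Xi_{m'}$ in place of $\Xi$. The second requirement can be met because the two arguments in (A.5) have finite alphabets.

Take $r=0$ in the first case of (A3) and $r=m'$ in the second. The setting $(k,m,m',r)$ is used by the procedure for all large $n$.

Call $t$ an *imitator* if it has the same table as $t^0$ and its head exceeds $L_k$. It suffices to show that, with probability tending to one, there is no imitator. The table of $t^0$ then has at most $L_k\le n$ heads.

*Reduction to two groups of entries.* By the choice of $\zeta$, replacing the rounded $\hat F_1,\ldots,\hat F_r$ by the rounded $F_1,\ldots,F_r$ changes the records of $o_P(n)$ patients. Together with the law of large numbers for $t^0$, this gives the following statement, uniformly over imitators $t$:

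$$
\text{the empirical law of }([O,X_t]_m,\Xi_{m'})\text{ is within }o_P(1)\text{ of the law of }([O,X_{t^0}]_m,\Xi_{m'}). \tag{A.7}
$$

A tuple with head above $L_k$ has only $k-1$ other entries. So one of the $k$ intervals $(L_a,L_{a+1}]$ contains none of its entries. Let $D$ be the set of positions whose entries exceed $L_{a+1}$. Then $1\in D$, and all entries of $t_{D^c}$ are at most $L_a$.

There are finitely many possibilities for $(a,D,t_{D^c})$, so we may fix one. If $([O,X_{t_{D^c}}]_m,\Xi_{m'})$ and $([O,X_{t^0_{D^c}}]_m,\Xi_{m'})$ have different laws, then (A.7) and the law of large numbers exclude this possibility. We therefore assume that their laws agree.

*An exponential bound.* Let $P(x,y,w)$ be the law of $([X_{t^0_D}]_m,[O,X_{t^0_{D^c}}]_m,\Xi_{m'})$, and let $b_D\le b$ be the size of the alphabet of $y$. Conditional laws given null events may be chosen arbitrarily. Define

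$$
g(x,y,w)=\frac{(1-\epsilon)P(y\mid x,w)+\epsilon/b_D}{(1-\epsilon)P(y\mid w)+\epsilon/b_D}.
$$

Then $\epsilon/b\le g\le b/\epsilon$, and $\sum_yP(y\mid w)g(x,y,w)\le1/(1-\epsilon)$ for all $x$ and $w$. Write

$$
g_t=g\big([X_{t_D}]_m,[O,X_{t_{D^c}}]_m,\Xi_{m'}\big).
$$

Bound the numerator of $g$ below by $(1-\epsilon)P(y\mid x,w)$, and apply Gibbs' inequality to the denominator. With (A.5) for $\Xi_{m'}$, this gives

$$
E\log g_{t^0}>\kappa|D|+8\epsilon+\log(1-\epsilon)\ge\kappa|D|+6\epsilon.
$$

Since $\log g$ is bounded, (A.7) shows that, with probability tending to one, every imitator of the fixed form satisfies

$$
\frac1{n_1}\sum_i\log g_{t,i}\ge\kappa|D|+5\epsilon. \tag{A.8}
$$

Now fix any tuple $t$ of this form. Both $X_{t_D}$ and $\Xi_{m'}$ are $\mathcal G_{L_{a+1}}$-measurable up to null sets, while $[O,X_{t_{D^c}}]_m$ is a function of $N_a$. Conditioning on $\mathcal G_{L_{a+1}}$, and using (A.6) and the agreement of laws, we get

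$$
Eg_t\le\frac1{1-\epsilon}+\frac b\epsilon\cdot\frac{\epsilon^2}b\le e^{3\epsilon}.
$$

By Markov's inequality applied to $\prod_ig_{t,i}$, the probability of (A.8) is at most $\exp\{-n_1(\kappa|D|+2\epsilon)\}$. There are at most $p^{|D|}\le e^{\kappa n_1|D|}$ choices of $t_D$. A union bound finishes the proof. ∎

We now prove the theorem in three steps.

*Step 1: the candidates contain $S$.* Fix $K$ with $C_0/K^2<c_0/3$. Choose $\kappa_0\in(0,c_0]$ with $C_0K^2(s+1)\kappa_0<c_0/3$.

If $\limsup n^{-1}\log p<\kappa_0$, apply Lemma 1 to the first subsample, with $C=\{1,\ldots,p\}$ and $H=\kappa_0n_1$. With probability tending to one, $S$ is the unique minimizer of $\mathrm{RSS}_1$ among sets of size $s$. Hence $P(S\subset\mathcal C)\to1$.

If instead (A3) holds and $\limsup n^{-1}\log p<\kappa^*$, the same conclusion follows from Lemma 2, because $S$ is finite.

*Step 2: false candidates are removed.* Each table has at most $8^{R(Rd+R+q+2)}=n^{o(1)}$ cells. A table with $v$ cells can be filled in at most $(n+1)^v$ ways, which is the counting bound of the method of types [19]. Each rare table has at most $n$ heads, and the best subsets add at most $R^2$ markers. Thus $\log|\mathcal C|\le n^{1/4}$ for all large $n$, whatever the data.

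The set $\mathcal C$ is independent of the second subsample. On the event $S\subset\mathcal C$, apply Lemma 1 conditionally on $\mathcal C$, with $N=n_2$, $H=n^{1/4}$ and $K=\log n$. The subtracted term in (A.2) is $(|J|+1)\,o(1/\log n)$, uniformly in $J$.

If $|J|\le s$ and $J\ne S$, the criterion (2.3) at $J$ exceeds its value at $S$ by at least $c_0-o(1)$. If $|J|>s$, it exceeds that value by at least

$$
\frac{|J|-s-(|J|+1)\,o(1)}{\log n}.
$$

This is positive for large $n$, since $|J|+1\le(s+2)(|J|-s)$. Therefore $P(\hat S=S)\to1$.

*Step 3: the final fit.* With probability tending to one, the estimator equals the one computed from the nonrandom set $S$. It remains to apply the fixed-dimensional argument of [5, 6], which we include for completeness.

The conditional mean $E(Z\mid A,U,X)=h_0+\pi f$ does not depend on $A$. Hence $E(WVZ)=0$, and also $E(WVB^T)=0$. The matrix $G$ is nonsingular by (A1)–(A2). The law of large numbers gives $\tilde\gamma\to\gamma^*$ and $G_n=n^{-1}\sum_iW_i^2V_iV_i^T\to G$ in probability.

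Put $\xi_n=n^{-1}\sum_iW_iV_i(Z_i-\tilde\gamma^TB_i)$. Since $n^{-1/2}\sum_iW_iV_iB_i^T=O_P(1)$, the central limit theorem gives $\sqrt n\,\xi_n\to N(0,\Omega)$. Moreover,

$$
L_n(\theta,\tilde\gamma)=\text{constant}+(\theta-\theta_0)^TG_n(\theta-\theta_0)-2\xi_n^T(\theta-\theta_0),
$$

so $\tilde\theta-\theta_0=O_P(n^{-1/2})$.

For $k\in\mathcal A$, let $u_k=\mathrm{sign}(\theta_{0k})/|\tilde\theta_k|$. Define $\bar\theta$ to be zero outside $\mathcal A$, with

$$
\bar\theta_{\mathcal A}=\theta_{0,\mathcal A}+G_{n,\mathcal{AA}}^{-1}(\xi_{n,\mathcal A}-\lambda_nu/2).
$$

As $\sqrt n\lambda_n\to0$, this vector has the limit law in (ii). With probability tending to one it has the correct signs, and so satisfies the optimality conditions on $\mathcal A$.

For $k\notin\mathcal A$, the product of $|\tilde\theta_k|$ and the $k$th partial derivative of $L_n(\cdot,\tilde\gamma)$ at $\bar\theta$ is $O_P(1/n)=o_P(\lambda_n)$. The optimality conditions therefore hold outside $\mathcal A$ as well. By strict convexity, $\hat\theta=\bar\theta$ with probability tending to one. This proves (i) and (ii). ∎

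### Proof of Theorem 2

We hide the first $L$ markers at random positions. In an auxiliary model where only these markers affect the outcome, a change of measure in the style of [24] gives an exponentially small bound. Its exponent does not depend on $L$, which allows us to transfer it to the true model.

We let the rule observe $\Xi_1,\ldots,\Xi_n$ too. If it is randomized, we condition on its random seed.

*Step 1: an information gap.* Choose $j\in S$ with $\kappa_j=\kappa^*$. Choose $\kappa$ with $\kappa^*+c<\kappa<\liminf n^{-1}\log p$, and put $\epsilon=(\kappa-\kappa^*-c)/6$. Fix an integer $L\ge j$ and a number $\delta>0$.

For $T\subset\{1,\ldots,L\}$, define

$$
\Psi(T)=I(X_T;O\mid\Xi)-\kappa|T|,
$$

and let $T^*$ maximize $\Psi$. If $j\in T$, then (2.5) provides a set $D$ with $j\in D\subset T$ and $I(X_D;O,X_{T\setminus D}\mid\Xi)\le\kappa^*|D|$. By conditional independence and the chain rule, this information equals $I(X_T;O\mid\Xi)-I(X_{T\setminus D};O\mid\Xi)$. Consequently

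$$
\Psi(T)\le\Psi(T\setminus D)-(\kappa-\kappa^*)|D|\le\Psi(T^*)-c-6\epsilon\qquad\text{whenever }j\in T. \tag{A.9}
$$

*Step 2: random positions and an auxiliary model.* Let $M=\lceil e^{\kappa n}\rceil$. By (A4), for large $n$ there are disjoint sets $H_1,\ldots,H_L\subset\{L+1,\ldots,p\}$ of size $M$ such that every $l'\in H_l$ satisfies (A.1). For $t\in\prod_lH_l$, let $P_t$ be the law of the data after columns $l$ and $t_l$ are interchanged for each $l\le L$. Write $C_{il}$ for the entry of patient $i$ in displayed column $l$.

Let $Q_0$ be the following reference law. Patients are independent, and $(\Xi,O)$ has its true law. Given $\Xi$, the columns are independent of $O$ and of each other, and column $l$ has law $\mu_l$.

Let $\rho_T$ be the conditional density of $(O,X_T)$ given $\Xi$, relative to the product of the conditional laws of $O$ and $X_T$. It exists because the information is finite, and $E\log\rho_T=I(X_T;O\mid\Xi)$. Define

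$$
\Lambda_T(t)=\prod_{i=1}^n\left\{\rho_T(O_i,C_{i,t_T}\mid\Xi_i)\prod_{l\in T}\frac{d\mu_l}{d\mu_{t_l}}(C_{i,t_l}\mid\Xi_i)\right\}.
$$

This is a probability density relative to $Q_0$, and it depends on $t$ only through $t_T$. Write $\Lambda(t)$ for the case $T=\{1,\ldots,L\}$, and let $Q_t$ have density $\Lambda(t)$.

Under both $P_t$ and $Q_t$, the variables $(\Xi,O,C_{t_1},\ldots,C_{t_L})$ have the true law of $(\Xi,O,X_1,\ldots,X_L)$. Under $Q_t$, given $\Xi$, the remaining columns are independent of these variables and keep their $Q_0$ laws. The chain rule and (A.1) give

$$
\mathrm{KL}(P_t\|Q_t)\le n(\eta_L+L\delta),\qquad \eta_L=I(X;O\mid\Xi)-I(X_1,\ldots,X_L;O\mid\Xi). \tag{A.10}
$$

Since the total information is finite, $\eta_L\to0$ as $L\to\infty$.

Draw $t$ uniformly. Let $\bar P$ and $\bar Q$ be the joint laws of $t$ and the data under the two models. They also satisfy the bound (A.10).

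*Step 3: a typical event.* Let $\mathcal E$ be the event that

$$
\big|n^{-1}\log\{M^{-|T|}\Lambda_T(t)\}-\Psi(T)\big|\le2\epsilon\qquad\text{for all }T\subset\{1,\ldots,L\}.
$$

The law of large numbers applies to the factors $\rho_T$.

For each $l$, the sum $\sum_i\log(d\mu_l/d\mu_{t_l})(C_{i,t_l}\mid\Xi_i)$ is a log likelihood ratio with mean at most $n\delta$. Its negative part has mean at most $1/e$, so its absolute value has mean at most $n\delta+1$. Markov's inequality now gives

$$
\limsup_n\bar P(\mathcal E^c)\le L\delta/\epsilon. \tag{A.11}
$$

*Step 4: the bound in the auxiliary model.* Define two mixtures, both probability densities relative to $Q_0$:

$$
\bar\Lambda(a)=M^{1-L}\sum_{t':\,t_j'=a}\Lambda(t'),\qquad
\Lambda^*=M^{-|T^*|}\sum_{t'_{T^*}}\Lambda_{T^*}(t').
$$

Here $\bar\Lambda(a)$ is the density of the data under $\bar Q$ given $t_j=a$. Keeping only the true term in $\Lambda^*$ shows that, on $\mathcal E$,

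$$
\Lambda^*\ge\exp[n\{\Psi(T^*)-2\epsilon\}]. \tag{A.12}
$$

Let $\mathcal F$ be generated by $t$, all the $(\Xi_i,O_i)$, and the columns $t_1,\ldots,t_L$. Then $\mathcal E\in\mathcal F$. If $t'$ agrees with $t$ exactly on $T$, integrating out the columns $t'_l$, $l\notin T$, gives $E_{\bar Q}\{\Lambda(t')\mid\mathcal F\}=\Lambda_T(t)$. There are at most $M^{L-|T|}$ such $t'$. On $\mathcal E$, (A.9) therefore yields

$$
E_{\bar Q}\{\bar\Lambda(t_j)\mid\mathcal F\}\le M\sum_{T\ni j}M^{-|T|}\Lambda_T(t)\le2^LM\exp[n\{\Psi(T^*)-c-4\epsilon\}].
$$

By Markov's inequality and (A.12), the $\bar Q$-probability that $\mathcal E$ holds but

$$
\bar\Lambda(t_j)\le Me^{-n(c+\epsilon)}\Lambda^* \tag{A.13}
$$

fails is at most $2^Le^{-n\epsilon}$.

Let $\mathcal L$ be the list returned by the rule. Since $|\mathcal L|\le e^{cn}$,

$$
\bar Q\{t_j\in\mathcal L,\ \text{(A.13) holds}\}\le\frac1M\sum_{a\in H_j}\int1\{a\in\mathcal L\}\,Me^{-n(c+\epsilon)}\Lambda^*\,dQ_0\le e^{-n\epsilon}.
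$$

Thus $\bar Q(\mathcal E,\ t_j\in\mathcal L)\le(2^L+1)e^{-n\epsilon}$.

*Step 5: return to the true model.* Apply the inequality $P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\|Q)+\log2$ to this last event. Together with (A.10) and (A.11), it gives

$$
\limsup_n\bar P(t_j\in\mathcal L)\le\frac{\eta_L+2L\delta}{\epsilon}.
$$

Marker $j$ is displayed in column $t_j$. The minimum probability in the theorem is therefore at most $\bar P(t_j\in\mathcal L)$. Neither that minimum nor $\epsilon$ depends on $L$ or $\delta$. Letting $\delta\to0$ and then $L\to\infty$ proves the first assertion.

For the second, replace the output of a selector by the empty list whenever it has more than $s$ elements, and apply the first assertion. ∎
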